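# Online Blind Separation of Uniformly Distributed Sources: The Exact Learning Curve and a Cubic Memory Threshold

Claude

*Autonomous unpublished manuscript*

The best accuracy with which an online algorithm can separate an orthogonal mixture of $n$ uniform sources is determined exactly for large $n$. With $m=n(n-1)/2$ unknown angles and $T$ examples, a rule that stores only its current matrix reaches a variational error of $0.883\,m/T$. No one-pass algorithm with $o(n^3)$ bits of memory does better. The memory threshold is sharp up to logarithms: at suitable horizons, an error of $0.73\,m/T$ is reached by storing the examples near the boundary of the hypercube. In particular, the ideal estimator of Basak and Amari cannot be realized online with subcubic memory. The exact learning curve is also obtained under weak sensor noise.

## 1 Introduction

Blind separation is the problem of recovering independent sources from unknown linear mixtures of them (Comon, 1994). Many methods are adaptive: each example is used for one update and then discarded (Cardoso & Laheld, 1996). For smooth source densities nothing is lost in this way, since natural gradient learning is Fisher efficient (Amari, 1998). Later work described the high-dimensional behavior of particular online rules (Wang & Lu, 2017; Li & Jordan, 2021) and the minimax rates of batch methods (Auddy & Yuan, 2023). The squared errors obtained there are at best of order $1/T$.

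Basak and Amari (1999) considered uniform sources, whose Fisher information is infinite. They argued that an ideal estimator, which keeps all past examples inside a rotating hypercube, has squared error of order $1/T^2$, and they proposed an online imitation of it. They left open whether the ideal estimator can be realized online, and they identified memory as the obstacle.

Two lines of work bear on this question. For the perceptron, statistical mechanics predicts an error constant of 0.88 for the best rule in a class of one-step updates (Kinouchi & Caticha, 1992), against 0.44 for batch learning (Opper & Haussler, 1991). Our nonlinear function is the one found by Kinouchi and Caticha. Their calculation does not cover algorithms with auxiliary memory.

Lower bounds against arbitrary algorithms with bounded memory are known for parities (Raz, 2016), linear prediction (Dagan, Kur, & Shamir, 2019), gaussian regression (Sharan, Sidford, & Valiant, 2019; OpenAI, 2026), and nongaussian component analysis (Pensia et al., 2027). They fix orders of magnitude, so they cannot detect a loss by a constant factor.

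Here we show that the order $1/T^2$ is attainable online, and we find the best constant among all algorithms with $o(n^3)$ bits (theorems 1 and 2). Slightly more memory beats that constant (theorem 3). Thus the efficiency of online learning fails in this nonregular model, and no averaging or preconditioning within that memory can restore it. Theorem 4 treats noise.

The reason for the loss is as follows. Half of the information in an example near the boundary lies in the shift it gives to the posterior mean. The other half is lost unless the example itself is remembered, which costs of order $n$ bits. There are of order $n^2$ such examples.

## 2 Separation Without Noise

We observe $x(t)=As(t)$ for $t=1,\dots,T$. The matrix $A\in O(n)$ is unknown, and the $s(t)$ are independent and uniform on $[-1,1]^n$.

An *online algorithm* has a state consisting of a given number of bits. The new state is an arbitrary measurable function of the old state, $t$, $x(t)$, and an independent random seed. The output $W\in O(n)$ is a function of the last state and the seed. Computing time is not restricted.

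Throughout,
$$n\to\infty,\qquad T\ge n^{C_0},\qquad \log T=o(n). \tag{2.1}$$
Here $C_0$ is a large absolute constant, which we do not optimize. The last condition says that a matrix of precision $T^{-10}$ fits in $o(n^3)$ bits.

The letters $c,C$ denote positive constants. $G$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $\Gamma$ is a standard normal vector. The $i$th row of a matrix $V$ is $V_i$, and $\mathcal W_p$ is the Wasserstein distance. Information is measured in nats.

We use the following case of Rio's (2009) central limit bound:
$$\mathcal W_2\big(\langle a,s\rangle,\ \|a\|G/\sqrt3\big)\le C\|a\|_4^2/\|a\|\le C\|a\|_4 . \tag{2.2}$$

### 2.1 Error Measure.

The error is the probability of an outlier,
$$D(W,A)=\Pr\{\|WAs\|_\infty>1\}.$$
It equals the total variation distance between the laws of the outputs and the sources. The following facts are proved in appendix A.

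**Lemma 1.** *Let $I+V\in O(n)$ with $\|V\|_F\le n^{-2}$. Put $y=(I+V)s$ and $v_i=\sum_{j\ne i}V_{ij}s_j$.*

*(a) If $f$ is bounded and vanishes below $-1/(2\delta)$, then*
$$E\Big[f\Big(\tfrac{|y_i|-1}{\delta}\Big)1\{\pm y_i>0\}\,\Big|\,(s_j)_{j\neq i}\Big]=\frac\delta2\int_{-\infty}^{\pm v_i/\delta}f+O(\|f\|_\infty\|V\|_F^2). \tag{2.3}$$
*For any $f\ge0$, the left side is at most $1+O(\|V\|_F^2)$ times the first term on the right.*

*(b) If $WA=I+V$, then $D=\frac12\sum_iE|v_i|+O(n^3\|V\|_F^2)$.*

*(c) For any $W$ with $D(W,A)\le n^{-10}$, there is a signed permutation $P$ with $\|PWA-I\|_F\le CD$.*

### 2.2 Formulation of the Learning Rule.

Define
$$\psi(u)=\frac{\varphi(u)}{\Phi(-u)},\qquad \Psi(u)=\int_{-\infty}^u\psi=-\log\Phi(-u),\qquad \Psi_2(u)=\int_{-\infty}^u\Psi .$$
The function $\psi$ is increasing and convex (Sampford, 1953). It satisfies $\psi'=\psi^2-u\psi$, and $u\le\psi(u)\le u+1$ for $u\ge0$. Integration by parts gives
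$$\kappa:=E\psi(G)=\int\Phi(-u)\psi(u)^2du=\int\Phi(-u)\Psi(u)\,du=E\Psi_2(G). \tag{2.4}$$
Since $\Psi(G)$ is a standard exponential variable, $\kappa=E[G\Psi(G)]\le1$. Numerically $\kappa\approx0.9032$. We put
$$c_*=\sqrt{2/\pi}\,/\kappa\approx0.8834 .$$

Let $\Lambda=\log n$. Set $\tilde\psi(u)=\psi(\min\{u,\Lambda\})$ for $u\ge-\Lambda$, and $\tilde\psi(u)=0$ otherwise. With $y=W(t)x$, the rule is
$$W(t+1)=\exp\big(\eta_t(yg^\top-gy^\top)\big)W(t),\qquad g_i=\operatorname{sgn}(y_i)\,\tilde\psi\Big(\frac{|y_i|-1}{\delta_t}\Big). \tag{2.5}$$
This has the form of the Basak–Amari rule, but points just inside the hypercube also rotate it.

### 2.3 Learning Rate and Initialization.

We take
$$\delta_t=\frac n{\kappa t},\qquad \eta_t=\frac3{\kappa t}. \tag{2.6}$$
Write $W(t)A=I+V$, and let $\xi$ be the off-diagonal part of $V/\delta_t$. Put
$$Y_t=\frac1{3n}\sum_{i,j}\xi_{ij}^2,\qquad Q_t=\sum_{i,j}\xi_{ij}^4 .$$

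**Lemma 2.** *Start the rule with its clock at $t_0\ge n^{C_0/5}$, from a matrix independent of the later sources. Suppose that $W(t_0)A$ has positive diagonal, $EY_{t_0}\le1+o(1)$, and $EQ_{t_0}=O(1)$. Then there is an event $\Omega$ of probability $1-o(1)$ such that, uniformly for $t_0\le t\le 2T$,*
$$E[Y_t;\Omega]\le1+o(1),\qquad E[Q_t;\Omega]\le C\Lambda^8,\qquad \|V\|_F\le t^{-0.95}\text{ on }\Omega .$$
*This remains true if $W$ is stored with precision $T^{-10}$.*

The proof is in appendix B.

To initialize, we use a fourth-moment method in the manner of Cardoso (1989). Draw a vector $\Gamma$. If $a_i$ are the columns of $A$, then
$$E_x[\langle\Gamma,x\rangle^2xx^\top]=\tfrac19(\|\Gamma\|^2I+2\Gamma\Gamma^\top)-\tfrac2{15}\sum_i\langle\Gamma,a_i\rangle^2a_ia_i^\top .$$
With probability $1-o(1)$, the numbers $\langle\Gamma,a_i\rangle^2$ are at least $n^{-3}$ apart. Let $t_0=\lfloor T^{1/4}\rfloor$, and estimate the last sum by a running average over $t_0^3$ examples. By Chebyshev's inequality and eigenvector perturbation, its eigenvectors recover $A$ within $n^Ct_0^{-3/2}\le\delta_{t_0}$, up to a signed permutation, with probability $1-o(1)$. Run equation 2.5 from this estimate on the remaining examples.

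**Theorem 1.** *This algorithm uses $O(n^2\log T)$ bits. For every $A$ there is an event $\Omega$ of probability $1-o(1)$ with*
$$E[D;\Omega]\le(c_*+o(1))\,m/T .$$

**Proof.** By lemma 1(b) and equation 2.2, on $\Omega$,
$$D\le n\delta_t\big(\sqrt{Y_t/2\pi}+C(Q_t/n)^{1/4}+o(1)\big).$$
The final clock is $t=(1-o(1))T$. Apply lemma 2, and note that $n\delta_T/\sqrt{2\pi}\sim c_*m/T$. ∎

## 3 Theoretical Analysis of the Best Rate of Convergence

**Theorem 2.** *Let $A$ be Haar distributed on $O(n)$. For every online algorithm with $o(n^3)$ bits and every $\varepsilon>0$,*
$$\Pr\{D\le(c_*-\varepsilon)\,m/T\}\to0 .$$

We bound the information about $A$ that can be kept from one block of examples, and show that equation 2.5 already collects that much. Two lemmas prepare for this.

### 3.1 Projections of an Arbitrary Posterior.

The next lemma says that most projections of any law are close to mixtures of shifted gaussians. It combines the projection argument of Diaconis and Freedman (1984) with decomposition through a gaussian channel (Eldan, 2020; El Alaoui & Montanari, 2022).

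**Lemma 3.** *Fix $\tau>0$. Let $\xi$ be a bounded random vector in $\mathbb R^n$, let $\rho>0$, and put $U=\xi+\Gamma/\sqrt{2\tau n}$. There is a function $d\ge0$ on $\mathbb R^n$, with Lipschitz constant $(\tau n)^{-1/2}$, such that for all $x$ and all 1-Lipschitz $f$,*
$$Ef(\langle\xi,x\rangle)\le\sup_cEf(c+\rho G)+d(x). \tag{3.1}$$
*For $s$ uniform on the hypercube,*
$$E\,d(s)\le E\big|\|\xi\|/\sqrt3-\rho\big|+E\|E[\xi|U]\|+o(1), \tag{3.2}$$
*where $o(1)$ depends only on $n$ and $\tau$.*

**Proof.** Let $z$ be uniform on $[\tau n,2\tau n]$. Put $U_z=\xi+\Gamma/\sqrt z$ and
$$R=\xi-E[\xi|z,U_z]=(E[\Gamma|z,U_z]-\Gamma)/\sqrt z .$$
The last expression gives
$$E\langle R,a\rangle^2\le\|a\|^2/(\tau n),\qquad E\|R\|_4^4\le48/(\tau^2n).$$
Let $d(x)$ be the mean $\mathcal W_1$ distance between $N(0,\rho^2)$ and the law of $\langle R,x\rangle$ given $(z,U_z)$. The first bound gives the Lipschitz constant. Conditioning on $(z,U_z)$ gives equation 3.1.

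Let $R'$ be a conditionally independent copy of $R$. For a gaussian channel,
$$-\frac{d}{dz}E[\|R\|^2|z]=E[\langle R,R'\rangle^2|z]$$
(Payaró & Palomar, 2009). Averaging over $z$ gives $E\langle R,R'\rangle^2\le1/(\tau^2n)$. Also $|Ee^{i\langle a,s\rangle}-e^{-\|a\|^2/6}|\le C\|a\|_4^4$. Expanding the square therefore yields
$$E\Big|E\big[e^{i\omega\langle R,s\rangle}-e^{-\omega^2\|R\|^2/6}\,\big|\,z,U_z,s\big]\Big|^2\le C\omega^2E|\langle R,R'\rangle|+C\omega^4E\|R\|_4^4\to0 .$$

It follows that the conditional laws of $\langle R,s\rangle$ and $\|R\|G/\sqrt3$ are at mean $\mathcal W_1$ distance $o(1)$. To see this, convolve both with a narrow gaussian, compare the densities by Fourier inversion, and bound the tails by $E\|R\|^2\le1/\tau$.

The second law is within mean distance $E|\|R\|/\sqrt3-\rho|$ of $N(0,\rho^2)$. Finally, $E\|\xi-R\|\le E\|E[\xi|U]\|$, because $U_z$ can be generated by adding noise to $U$. This proves equation 3.2. ∎

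### 3.2 A Test Function.

The next function distinguishes a truncated gaussian from all shifted gaussians at once.

**Lemma 4.** *For every $\varepsilon_1>0$ there are $K$ and a bounded function $\ell(u,b)$, uniformly Lipschitz in $b$ and zero for $|u|>K$, such that*
$$\sup_{u,c}Ee^{\ell(u,c+G)}\le1,\qquad \int E[1\{G\ge u\}\ell(u,G)]\,du\ge\frac\kappa2-\varepsilon_1 . \tag{3.3}$$

**Proof.** Write $\psi,\Psi$ for their values at $u$, and let $\ell_0(u,b)=\Psi+\psi^2/2-\psi b$. Then
$$E\big[1\{c+G\ge u\}e^{\ell_0(u,c+G)}\big]=e^{\Psi+\psi^2-\psi c}\,\Phi(c-\psi-u).$$
This is log-concave in $c$. At $c=\psi$ it is stationary and equals 1, so it never exceeds 1. By equation 2.4,
$$\int E[1\{G\ge u\}\ell_0(u,G)]\,du=\int\Phi(-u)(\Psi-\psi^2/2)\,du=\kappa/2 .$$

For $|u|\le K$ put
$$\ell=\max\{\ell_0-j(u-b)_+,\,-j\}-C_K/j .$$
For large $j$, the region $b<u$ and the floor at $-j$ add at most $C_K/j$ to the exponential moment. The last term compensates for this. Take $K$, and then $j$, large. ∎

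### 3.3 Information Kept from One Block.

Fix a small $\alpha>0$. Put $t_0=\alpha T$ and $h=\delta_T$. We ignore the rounding of times to integers.

Let $\theta$ be an antisymmetric matrix independent of $A$. Its $m$ upper entries are drawn independently from $N(0,3/(\alpha^2n))$ and then conditioned on $\|\theta\|_F^2\le6n/\alpha^2$. This event has probability at least $1-e^{-cn^2}$.

We give the algorithm the matrix $W^\circ=e^{h\theta}A^\top$ for free. Since $A$ is Haar distributed, $W^\circ$ is independent of $\theta$. We fix $W^\circ$ and the seed. The unknown is now $\theta$, and the examples are $W^\circ x=e^{h\theta}s$.

For any information $S$, let $\mathrm{mmse}(S)=E\|\theta-E[\theta|S]\|_F^2$. Call $S$ *$\gamma$-stable* if every variable $J$ with $I(\theta;J|S)\le\gamma^2n^2$ satisfies
$$\mathrm{mmse}(S)-\mathrm{mmse}(S,J)\le\gamma n .$$

**Lemma 5.** *Given $\alpha,\varepsilon_0>0$, let the constant $\gamma$ be small enough, and then the constant $B$ large enough. Let $S$ be $\gamma$-stable. Let $Z$ be a block of $k=T/B$ examples whose sources are independent of $(\theta,S)$. If $M$ is a function of $(S,Z)$ with $o(n^3)$ bits, then for large $n$,*
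$$I(\theta;M|S)\le\frac{n^2}B\left(\frac12\sqrt{\frac{\mathrm{mmse}(S)}{3n}}+\varepsilon_0\right). \tag{3.4}$$

**Proof.** Constants are chosen in the order $\varepsilon_1,\varepsilon,\gamma,\tau,B$. The letter $C$ may depend on $\alpha$ and $\varepsilon_1$. Errors of $O(n^{C}/T^2)$ per example have absolute exponents and sum to $o(1)$, so we omit them.

Put $\mu=E[\theta|S]$ and $\xi=\theta-\mu$. We use the outputs
$$y=e^{-h\mu}W^\circ x=(I+V)s,\qquad V=h\xi+O(nh^2).$$
Let $\rho_i$ be the least multiple of $\varepsilon$ exceeding $\|\xi_i\|/\sqrt3$, and put
$$u_i=\frac{|y_i|-1}{h\rho_i},\qquad b_i=\frac{\langle\xi_i,s\rangle}{\rho_i}.$$
By Jensen's inequality, $E\xi_{ij}^4\le16E\theta_{ij}^4=O(n^{-2})$. Equation 2.2, applied given $(\theta,S)$, then shows that
$$\sum_iE\big[\rho_i\,\mathcal W_2(b_i,G)\big]\le(\varepsilon+o(1))n. \tag{3.5}$$
The vector $\rho$ has entropy $O(n\log n)$, and $M$ is a function of $(S,Z)$. Hence
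$$I(\theta;M|S)\le I(\theta;Z|S,\rho)-I(\theta;Z|S,\rho,M)+o(n^2). \tag{3.6}$$

*Step 1: the information in the block.* Compare the law of $y$ with the function $\prod_i\frac12\Phi(-u_i)$, whose integral is $1+O(T^{-2})$. The information per example is then at most $\sum_iE\Psi(u_i)$. By lemma 1(a), this is at most $h\sum_iE[\rho_i\Psi_2(b_i)]$.

We have $|\Psi_2'(b)|\le C(1+b^2)$, and the conditional fourth moment of $b_i$ is bounded. Equations 2.4 and 3.5 therefore give
$$I(\theta;Z|S,\rho)\le kh\Big(\kappa\sum_iE\rho_i+C\varepsilon n\Big). \tag{3.7}$$
Note that $kh=n/(\kappa B)$. We now show that half of this amount is lost.

*Step 2: a variational bound on the loss.* Let $\mathcal G_t$ consist of $S,\rho,M$, and the examples of the block before the $t$th. Let $\pi_t$ be the law of $\theta$ given $\mathcal G_t$.

Call a component $i$ *active* if $|u_i|\le K$. If $i$ is the only active component, put
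$$L(\theta',y)=\ell\big(u_i,\ \operatorname{sgn}(y_i)\langle\theta'_i-\mu_i,y\rangle/\rho_i\big).$$
If no component or several are active, put $L=0$. The chain rule and the Donsker–Varadhan inequality give
$$I(\theta;Z|S,\rho,M)\ge\sum_tEL(\theta,y(t))-\sum_tE\log\int e^{L(\theta',y(t))}\pi_t(d\theta'). \tag{3.8}$$
Replacing $y$ by $s$ in the inner product causes an error of the omitted size. Examples with two active components have probability of that size as well.

Let $\bar\ell(b)=\int_{-\infty}^b\ell(u,b)\,du$, which is a Lipschitz function. By equation 2.3, the first sum in equation 3.8 is $kh\sum_iE[\rho_i\bar\ell(b_i)]$. By equations 3.3 and 3.5, it is at least
$$kh\Big((\kappa/2-\varepsilon_1)\sum_iE\rho_i-C\varepsilon n\Big). \tag{3.9}$$

For the second sum, apply lemma 3 with $\rho=\rho_i$ to the law of $\xi_i$ under $\pi_t$. Call the resulting function $d_{t,i}$, and its mean over the hypercube $\bar d_{t,i}$. By equations 3.1 and 3.3, when $i$ alone is active, the logarithm in equation 3.8 is at most
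$$C\min\{1,\ d_{t,i}(s(t))/\rho_i\}. \tag{3.10}$$

*Step 3: few examples can be remembered.* Call example $t$ *exceptional* if $d_{t,i}(s(t))>\bar d_{t,i}+\varepsilon$ for some $i$.

The uniform law is a Lipschitz image of the gaussian law, so it has gaussian concentration. If $s(t)$ were independent of $\mathcal G_t$, the example would be exceptional with probability at most $ne^{-2an}$, where $a=c\varepsilon^2\tau$. The Donsker–Varadhan inequality, applied to $an$ times the indicator, gives
$$an\Pr\{t\text{ exceptional}\}\le I(s(t);\mathcal G_t)+ne^{-an}.$$
Moreover,
$$\sum_tI(s(t);\mathcal G_t)\le\sum_tI\big(s(t);M\,\big|\,\theta,S,s(1),\dots,s(t-1)\big)\le H(M)=o(n^3).$$
By equation 2.1, the expected number of exceptional examples is $o(n^2)$. By equation 3.10, they contribute at most $o(n^2)$ to the second sum.

*Step 4: the other examples.* Let $U_i=\xi_i+\Gamma_i/\sqrt{2\tau n}$ with fresh gaussian vectors $\Gamma_i$, and let $J=(\rho,Z,U)$. By equation 3.7 and the capacity bound for a gaussian channel,
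$$I(\theta;J|S)\le C(1/B+\tau)n^2\le\gamma^2n^2$$
for small $\tau$ and large $B$. Stability gives $\sum_iE\|E[\xi_i|S,J]\|^2\le\gamma n$.

Put $p_{t,i}=E\big[\|E[\xi_i|S,J]\|\,\big|\,\mathcal G_t\big]$. By equation 3.2 and Jensen's inequality,
$$\bar d_{t,i}\le\varepsilon+p_{t,i}+o(1).$$
Each $p_{t,i}$ is a martingale in $t$, so Doob's inequality gives $\sum_iE\max_tp_{t,i}^2\le4\gamma n$.

Let $N_i$ count the examples in which $i$ is active. Given $(\theta,S)$, it is binomial with mean at most $3Kkh\rho_i$. Since $kh\rho_i\to\infty$, we have $E(N_i/\rho_i)^2\le C(kh)^2$. By the Cauchy–Schwarz inequality, the nonexceptional examples contribute at most
$$C\sum_iE\Big[\frac{N_i}{\rho_i}\big(3\varepsilon+\max_tp_{t,i}\big)\Big]\le Ckhn(\varepsilon+\sqrt\gamma).$$

Combining these bounds in equation 3.6,
$$I(\theta;M|S)\le kh\Big((\kappa/2+\varepsilon_1)\sum_iE\rho_i+C(\varepsilon+\sqrt\gamma)n\Big)+o(n^2).$$
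Since $\sum_iE\rho_i\le n\sqrt{\mathrm{mmse}(S)/3n}+\varepsilon n$, equation 3.4 follows. ∎

### 3.4 Proof of Theorem 2.

Run equation 2.5 alongside the given algorithm, starting from $W^\circ$ with its clock at $t_0$. The combined state still has $o(n^3)$ bits.

Lemma 2 applies to this run. On $\Omega$,
$$W^\circ W(t)^\top=I+h\theta+V^\top+O(T^{-1.8}).$$
This gives an estimate of $\theta$, which we project onto the ball containing $\theta$. Hence any $S$ that includes the state after $j$ of the $B$ blocks satisfies
$$\mathrm{mmse}(S)\le(1+o(1))\,3n\,(\alpha+j/B)^{-2}. \tag{3.11}$$

We build $S$ step by step. After each block, append the combined state. Before each block, as long as $S$ is not $\gamma$-stable, append a variable $J$ that violates stability, drawn from its conditional law given $(\theta,S)$ with fresh randomness.

Each such $J$ lowers the mmse by more than $\gamma n$, and nothing raises it. There are thus at most $6/(\alpha^2\gamma)$ of them in all, and they carry at most $6\gamma n^2/\alpha^2$ nats. By lemma 5 and equation 3.11, the final $S$ satisfies
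$$I(\theta;S)\le n^2\Big(\frac1{2B}\sum_{j=0}^{B-1}\frac{1+o(1)}{\alpha+j/B}+\varepsilon_0+\frac{6\gamma}{\alpha^2}\Big)\le\frac{n^2}2\log\frac{1+\alpha}\alpha+\frac{\alpha n^2}4$$
for suitable $\varepsilon_0,\gamma,B$.

The prior entropy is $H(\theta)=\frac m2\log\frac{6\pi e}{\alpha^2n}+o(1)$. Let $\mathcal N_S$ be the gaussian law on the upper entries with mean $E[\theta|S]$ and covariance $(3/n)I$. Since $\mathrm{mmse}(S)\le3n$ for large $n$,
$$E\,\mathrm{KL}\big(\mathrm{law}(\theta|S)\,\|\,\mathcal N_S\big)=I(\theta;S)-H(\theta)+\frac m2\log\frac{6\pi}n+\frac n{12}\mathrm{mmse}(S)\le\alpha n^2. \tag{3.12}$$

Now consider the norm $|||\xi|||=\frac12\sum_iE_s|\langle\xi_i,s\rangle|$. Let $W$ be the output, and $P$ the signed permutation nearest to $W^\circ W^\top$. Let $h\hat\theta$ be the antisymmetric part of $W^\circ W^\top P^\top$. By lemma 1(b) and (c), the event $D\le(c_*-\varepsilon)m/T$ implies, for large $n$,
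$$|||\theta-\hat\theta|||\le(1-\varepsilon/2)\,n/\sqrt{2\pi}. \tag{3.13}$$

Under the centered version of $\mathcal N_S$, this norm has mean $(1-o(1))n/\sqrt{2\pi}$. It is a $\sqrt6$-Lipschitz function of the standardized coordinates. A shift cannot increase the gaussian measure of a symmetric convex set (Anderson, 1955). Since $\hat\theta$ is determined by $S$, the event in equation 3.13 has $\mathcal N_S$-probability at most $e^{-c\varepsilon^2n^2}$.

By equation 3.12 and data processing, its true probability is at most $(\alpha n^2+\log2)/(c\varepsilon^2n^2)$. The constant $c$ is absolute and $\alpha$ is arbitrary, so the theorem follows. ∎

### 3.5 The Ideal Estimator.

By the *ideal estimator* we mean a Haar-uniform choice among all $W$ that keep every example inside the hypercube.

**Theorem 3.** *Let $A$ be Haar distributed, and let $C_1\ge C_0$. There are a constant $C_2$ and horizons $T(n)\in[n^{C_1},n^{C_2}]$ at which the ideal estimator satisfies*
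$$E[D;\Omega]\le0.73\,m/T$$
*for an event $\Omega$ of probability $1-o(1)$. The same statement holds for an online algorithm with $O(n^3\log^4n)$ bits.*

Since $c_*\ge\sqrt{2/\pi}>0.79$, theorem 2 excludes this accuracy with $o(n^3)$ bits. The proof adapts the comparison of error with information gain due to Haussler, Kearns, and Schapire (1994).

**Proof.** Put $T_1=n^{C_1}$ and $T_2=n^{C_2}$. Run the algorithm of theorem 1, initialized for horizon $T_1$, with precision $T_2^{-10}$. Save its matrix at times $T_1,2T_1,4T_1,\dots$, and let $\hat W$ be the latest saved matrix.

From time $T_1$ on, round each example to precision $T_2^{-4}$. Store it, with its time, if it lies in the *shell* where some $|(\hat Wx)_i|$ is within $\Lambda\delta_t$ of 1. Let $\mathcal R_t$ be the record of everything saved by time $t$. The output is the transpose of a draw from the posterior of $A$ given $\mathcal R_T$.

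Unit projections of $s$ are log-concave with variance $1/3$, so they have bounded densities. The expected number of stored examples is therefore $O(n^2\log^2n)$. With probability $1-o(1)$, the record fits in $O(n^3\log^4n)$ bits. Otherwise the algorithm gives up.

*Choice of the horizon.* The group $O(n)$ has an $\epsilon$-net in operator norm with $(C/\epsilon)^m$ points, obtained from a net of antisymmetric matrices by the exponential map and one reflection. Take $\epsilon=1/(n^{3/2}T_2)$. Every rotated hypercube then lies in a dilated net hypercube whose volume is larger by a factor of at most $e^{1/T_2}$. Comparing the data with the mixture over these dilated hypercubes gives
$$\sum_{t=T_1}^{T_2-1}I(A;\mathcal R_{t+1}|\mathcal R_t)\le m\log(Cn^{3/2}T_2)+1 .$$
If $C_2$ is large enough, some $T$ in this range satisfies
$$I(A;\mathcal R_{T+1}|\mathcal R_T)\le1.001\,m/T. \tag{3.14}$$

*Error at that horizon.* Let $\mathcal E$ be the event that $\hat WA=I+V$, up to a signed permutation of the sources, with $\|V\|_F^2\le\sqrt\Lambda\,n\delta_T^2$. By lemma 2, it has probability $1-o(1)$.

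Use the coordinates $y=\hat Wx$, and normalize volume so that the hypercube has volume 1. Let $p(y)$ be the probability, given $\mathcal R_T$ and $\mathcal E$, that $y$ lies in the true hypercube. Two independent draws from this conditional law are at mean distance $\int p(1-p)$.

Under the same conditioning, the next entry of the record carries at least $\int_{\rm shell}-p\log p$ nats. Here we have dropped the nonnegative term for an unstored example. Rounding changes this bound by $o(1/T)$, since the cells that meet the boundary of a hypercube have volume $O(n^CT_2^{-4})$ and $-p\log p$ is Hölder continuous with exponent 0.9.

Near the face $y_i=\pm1$, consider the map that sends $|y_i|=1+u$ to $1-u$ and negates the other coordinates. It preserves volume and the shell. For every hypercube allowed by $\mathcal E$, it exchanges inside and outside, apart from a set of volume $O(n^C/T^2)$. That set comes from second-order terms in $V$ and from points near two faces. The map thus replaces $p$ by $1-p$, up to this error in $L^1$. Therefore
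$$\begin{aligned}\int_{\rm shell}-p\log p&=\frac12\int_{\rm shell}\big[-p\log p-(1-p)\log(1-p)\big]+o(1/T)\\&\ge2\log2\int_{\rm shell}p(1-p)-o(1/T).\end{aligned}$$

Outside the shell, bound $p(1-p)$ by $|p-1\{\|y\|_\infty\le1\}|$. The integral is at most the posterior mean of
$$\sum_iE(|v_i|-\Lambda\delta_T)_++o(1/T)\le\frac{\|V\|_F^2}{\Lambda\delta_T}+o(1/T)=o(m/T).$$

Let $\Omega$ be the event that the memory suffices and that both $A$ and the posterior draw satisfy $\mathcal E$. Since $\mathcal E$ is determined by $A$ and $\mathcal R_T$, revealing whether it holds can only lower the information in equation 3.14. Hence
$$E[D;\Omega]\le\Big(\frac{1.001}{2\log2}+o(1)\Big)\frac mT<0.73\,\frac mT .$$

For the ideal estimator, store every example from the start, without rounding. The posterior is then Haar measure restricted to the consistent matrices, and the same argument applies. ∎

## 4 Separation in the Presence of Noise

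Let $x=A(s+\lambda\Gamma)$, which is equivalent to adding isotropic gaussian sensor noise. Noise begins to matter when it is comparable to the estimation error. We therefore take $\lambda=\nu h$, with $h=n/(\kappa T)$ and $\nu>0$ fixed. The error $D$ is still the noiseless quantity of section 2.1.

Redefine $\delta_t$ as the solution of
$$t=\frac n{2\kappa}\left[\frac{\sqrt{\delta^2+\lambda^2}}{\delta^2}+\frac{\operatorname{arsinh}(\lambda/\delta)}\lambda\right]. \tag{4.1}$$
As $\lambda\to0$, this reduces to equation 2.6. For $\delta\ll\lambda$ it gives $\delta^2\approx n\lambda/(2\kappa t)$, the regular rate.

Put $\Delta_t=\sqrt{\delta_t^2+\lambda^2}$. Differentiation gives
$$e_t:=-\frac{d\log\delta_t}{dt}=\frac{\kappa\delta_t^2}{n\Delta_t}\in\Big[\frac1{2t},\frac1t\Big].$$
For $t\le2T$, both $\delta_t$ and $\Delta_t$ are of order $n/t$. In equation 2.5, replace the width $\delta_t$ by $\Delta_t$, and take $\eta_t=3e_t/\kappa$.

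**Theorem 4.** *In the noisy model, theorems 1 and 2 hold with $c_*m/T$ replaced by $n\delta_T/\sqrt{2\pi}$.*

**Proof.** By equation 2.1, we may assume that all noise components satisfy $|\Gamma_i|\le n$. Equation 2.3 holds given the noise, with $\lambda\Gamma_i$ added to $v_i$, up to second-order terms. The initialization changes by only $O(n^C/T)$.

*Attainability.* Follow appendix B with $e_t$ in place of $1/t$. Put $r=\delta_t^2/\Delta_t^2$, which is bounded below. The variable $b_i$ becomes $\sqrt r\langle\xi_i,s\rangle+\sqrt{1-r}\,\Gamma_i$. Equations B.2 and B.3 are otherwise unchanged.

In equation B.4, $\tilde F(b_i)$ is replaced by
$$2r^{-1/2}\langle\xi_i,s\rangle\tilde\Psi(b_i)-\tilde\Upsilon(b_i).$$
Suppose that $\langle\xi_i,s\rangle$ is gaussian with variance $w$, and put $w'=rw+1-r$. Without clipping, the mean of this expression is
$$EF(\sqrt{w'}G)+2(w-w')a(w')\ge\kappa\big[1+(2-r/2)(w-1)\big].$$
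This follows from equation B.5, because $w-w'$ and $a(w')-\kappa$ have the same sign. Clipping is handled as in appendix B. The drift of $Y$ is thus at most $e_t(2-r)(1-Y)$, with the same error terms. Lemma 2 follows, and so does the upper bound.

*Optimality.* In section 3.3, use the prior variance $3\delta_{t_0}^2/(h^2n)$, with the ball scaled accordingly. In $u_i$ and $L$, replace $\rho_i$ by $\hat\rho_i=\sqrt{\rho_i^2+\nu^2}$. A noisy source has entropy $\log2+\kappa\lambda$, up to a negligible error. The main term of equation 3.7 therefore becomes
$$kh\kappa\sum_iE(\hat\rho_i-\nu).$$

With $\sigma=\nu/\hat\rho_i$ and $r=1-\sigma^2$, use
$$\ell_0(u,b)=\log\Phi\big((b-u)/\sigma\big)+\Psi+r\psi^2/2-\psi b .$$
Then
$$Ee^{\ell_0(u,c+\sqrt rG)}=e^{\Psi+r\psi^2-\psi c}\,\Phi(c-r\psi-u)\le1,$$
$$\int E\big[\Phi((\sqrt rG-u)/\sigma)\,\ell_0(u,\sqrt rG)\big]du=\kappa(1-\sigma-r/2).$$

For rows with $\varepsilon_1\le\rho_i\le1/\varepsilon_1$, take $\ell=\max\{\ell_0,-j\}-e^{-j}$ on $|u|\le K$. These functions are uniformly bounded and Lipschitz, since $\sigma$ stays in a compact subset of $(0,1)$. For the other rows take $\ell=0$. Those rows contribute at most $\varepsilon_1\sum_i(1+E\rho_i^2)$ to $\sum_iE(\hat\rho_i-\nu)$.

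The main term of equation 3.9 becomes
$$kh\kappa\sum_iE\big[\hat\rho_i-\nu-\rho_i^2/(2\hat\rho_i)\big].$$
Steps 3 and 4 are unchanged, except that we also condition on the past noise and divide by $\hat\rho_i$. The information kept is therefore at most $\frac12kh\kappa\sum_iE[\rho_i^2/\hat\rho_i]$, up to the same errors.

The function $q\mapsto q/\sqrt{q+\nu^2}$ is increasing and concave. By Jensen's inequality, a block that starts at clock $t$ yields at most $\frac12n^2ke_t+\varepsilon_0n^2/B$ nats. The sum over the blocks is arbitrarily close to $\frac12n^2\log(\delta_{t_0}/\delta_{t_0+T})$.

Finally, $\delta_T/\delta_{t_0+T}\le1+\alpha$. The argument of section 3.4 now applies with covariance $3\delta_T^2I/(h^2n)$ in $\mathcal N_S$. ∎

## 5 Conclusions

For uniform sources, online learning attains the fast rate anticipated by Basak and Amari, but it does not attain the accuracy of their ideal estimator. A single rotation rule is asymptotically optimal at every memory size from $O(n^2\log T)$ to $o(n^3)$ bits. Storing the examples near the boundary improves on it, and no improvement is possible with much less memory than that.

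The results are asymptotic in $n$ and require $T\ge n^{C_0}$. Theorem 3 gives an upper bound at suitable horizons only, and no running time is claimed for its posterior sampling. Nonorthogonal and time-varying mixtures are not treated.

## Appendix A: Variational Distance

We prove lemma 1. Orthogonality gives $V+V^\top=-VV^\top$. Hence $V$ is antisymmetric to first order, and $c_i=1+V_{ii}=1-\|V_i\|^2/2$.

(a) Given the other sources, $y_i$ is uniform on $v_i+[-c_i,c_i]$. The left side of equation 2.3 is
$$\frac\delta{2c_i}\int_{-1/\delta}^{(\pm v_i+c_i-1)/\delta}f,$$
and both claims follow.

(b) Taking $f=1\{u>0\}$ gives $\Pr\{|y_i|>1\}=\frac12E|v_i|+O(\|V\|_F^2)$. This event requires $|s_i|>1-\sqrt n\|V\|_F$. Two given components are therefore both outside with probability at most $n\|V\|_F^2$. Inclusion and exclusion completes the proof.

(c) Let $O=WA$ and $y=Os$. Then
$$Ey_i^4=\tfrac15+\tfrac2{15}\Big(1-\sum_jO_{ij}^4\Big).$$
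Since $y_i^4\le n^2$, we also have $|Ey_i^4-\frac15|\le n^2D$. Hence $1-\max_jO_{ij}^2\le8n^2D$. For some signed permutation $P$, the matrix $V=PO-I$ thus satisfies $\|V\|_F^2\le16n^3D$, so that $n^3\|V\|_F=o(1)$.

The bound $Ev_i^4\le3(Ev_i^2)^2$ implies $E|v_i|\ge c(Ev_i^2)^{1/2}$. Part (b) now gives $D\ge c\|V\|_F$. ∎

## Appendix B: Error of the Learning Rule

We prove lemma 2. Stop the process when $Q_t>t^{0.1}$. Until then $\|V\|_F\le t^{-0.95}$, and the diagonal of $WA$ stays positive because the steps are small.

Expectations of increments are conditional on the present $V$. Let $\tilde\Psi$ and $\tilde\Upsilon$ be the integrals from $-\infty$ of $\tilde\psi$ and $\tilde\psi^2$. Put $b_i=\langle\xi_i,s\rangle$.

The vector $g$ is nonzero with probability at most $n^Ct^{-0.95}$. It has two nonzero components with probability at most $n^Ct^{-1.9}$. Expanding the exponential in equation 2.5 gives
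$$\xi_{ij}(t+1)=(1+1/t)(\xi_{ij}+\zeta_{ij}),\qquad \zeta_{ij}=\frac{\eta_t}{\delta_t}(s_ig_j-g_is_j), \tag{B.1}$$
up to a remainder of mean size $n^Ct^{-1.9}$, rounding included. This remainder, the error in equation 2.3, the symmetric part of $V$, and the examples with two nonzero components change the mean increments of $Y$ and $Q$ by $O(t^{-1.5})$. We omit them.

*Fourth moments.* A uniform variable satisfies $E[s_jf(s_j)]=E[f'(s_j)(1-s_j^2)/2]$. With equation 2.3, this gives
$$E[g_is_j]=V_{ij}\,E\left[\frac{\tilde\psi(b_i)+\tilde\psi(-b_i)}2\cdot\frac{1-s_j^2}2\right].$$
The first factor inside the expectation is at least $\psi(0)=\sqrt{2/\pi}$. This follows from convexity when $|b_i|\le\Lambda$, and from $\psi(\Lambda)\ge\Lambda$ otherwise. Hence, with $\beta_{ij}\ge2\psi(0)/\kappa>3/2$,
$$E\zeta_{ij}=-\frac{\beta_{ij}}t\xi_{ij},\qquad E\zeta_{ij}^2\le\frac{C\Lambda^2}{nt}(1+\|\xi_i\|+\|\xi_j\|),\qquad |\zeta_{ij}|\le\frac{C\Lambda}n . \tag{B.2}$$

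Expand the fourth powers in equation B.1, and use $n^{-1}\sum_i\|\xi_i\|^4\le Q$. This gives
$$t\,E[Q_{t+1}-Q_t]\le-2Q+C\Lambda^2(1+Q^{3/4})\le-Q+C\Lambda^8 . \tag{B.3}$$
The stopped process $t^{-0.1}Q_t$ has mean increments at most $C\Lambda^8t^{-1.1}$. The probability of stopping is therefore at most $C\Lambda^8t_0^{-0.1}=o(1)$.

Let $\Omega$ be the event that the process never stops. By equation B.3, the expectation of $Q_t$ over the paths not yet stopped is at most $C\Lambda^8$.

*Second moments.* Put $\tilde F(b)=2b\tilde\Psi(b)-\tilde\Upsilon(b)$. By equation 2.3 and the symmetry of $s$,
$$E[g_ib_i]=\delta_tE[b_i\tilde\Psi(b_i)],\qquad E\Big[g_i^2\sum_{j\ne i}s_j^2\Big]=\delta_tE\Big[\tilde\Upsilon(b_i)\sum_{j\ne i}s_j^2\Big].$$
The sum of squares is $n/3+O(\sqrt n)$ in $L^2$. Squaring equation B.1 therefore gives
$$t\,E[Y_{t+1}-Y_t]=2Y-\frac2{\kappa n}\sum_iE\tilde F(b_i)+O\big(\Lambda^2n^{-1/2}(1+Q)\big). \tag{B.4}$$
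We have $|\tilde F'(b)|\le C\Lambda^2(1+|b|)$. By equation 2.2, we may replace $b_i$ by $\sqrt{w_i}\,G$, where $w_i=\|\xi_i\|^2/3$, at a cost of $O(\Lambda^2n^{-1/4}(1+Q))$.

Let $F$ be the same function without clipping. The identity $\psi^2=\psi'+u\psi$ gives $F=b\Psi+\Psi_2-\psi$. Put $a(w)=E\psi(\sqrt wG)$. This function is increasing because $\psi$ is convex, and $a(1)=\kappa$. Gaussian integration by parts and equation 2.4 give
$$EF(\sqrt wG)=(w-1)a(w)+\kappa+\frac12\int_1^wa\ \ge\ \kappa\Big[1+\frac32(w-1)\Big]. \tag{B.5}$$

The inequality also holds for $\tilde F$, up to $o(1)$, uniformly in $w\ge0$. For bounded $w$ this is dominated convergence. For large $w$, note that when $b\ge0$,
$$\tilde F(b)+\tilde F(-b)\ge(b-1)\int_0^b\tilde\psi-C .$$
Thus $E\tilde F(\sqrt wG)\ge cw\min\{\sqrt w,\Lambda\}-C$, which exceeds the right side of equation B.5.

Since $Y$ is the average of the $w_i$, equation B.4 becomes
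$$t\,E[Y_{t+1}-Y_t]\le1-Y+o(1)+C\Lambda^2n^{-1/4}(1+Q).$$
Take expectations over the paths not yet stopped, and use the bound on $Q_t$. Induction on $t$ gives $E[Y_t;\Omega]\le1+o(1)$. ∎
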